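# Convex Kikuchi Free Energies and Exact Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

The cluster variation method approximates inference in graphical models by minimizing the Kikuchi free energy. This function is rarely convex, and the double-loop algorithms of Heskes, Albers and Kappen (2003) replace it by convex upper bounds that are made as tight as possible. We ask how tight such a bound can be when the clusters may be chosen as well. We first determine all cluster choices that need no bound: the free energy is convex exactly when the clusters can be arranged in a cactus graph with suitably separated cycles. With clusters of size $k$ this forces treewidth at most $2k-2$, which is sharp. We then round any convex bound with a slack of $\Lambda$ bits to a cutset with at most $2^\Lambda$ states that leaves a convex problem. Tight bounds therefore exist only where exact inference is cheap. On an $N\times N$ grid the best slack is of order $N^2/k$. On bounded-degree expanders, clusters of sublinear size improve on the slack of the Bethe approximation by at most a constant factor.

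## 1 Introduction

Generalized belief propagation searches for stationary points of the Kikuchi free energy (Kikuchi, 1951; Yedidia et al., 2001). Double-loop algorithms do so more reliably, by minimizing a sequence of convex upper bounds (Yuille, 2002). Heskes et al. (2003) showed how to tighten these bounds and found large gains in speed. The ideal is a free energy that is already convex. For the Bethe approximation this requires a graph with at most one loop per component. Larger clusters absorb loops, however, so one might hope that well-chosen clusters give a convex or nearly convex free energy on a model that is hard to solve exactly. Our aim is to show that they cannot, and to say by how much they must fail.

Section 2 fixes the notation and reduces convexity to linear inequalities. In Section 3 we find all cluster choices that satisfy these inequalities, which extends the single-loop criterion to the whole cluster variation method. In Section 4 we turn convex bounds into cutsets and estimate the tightest bound available with clusters of a given size. Section 5 works out grids, expanders and fully connected models, and Section 6 discusses the scope of the results.

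## 2 Clusters and Overcounting Numbers

Consider $n$ variables, where variable $i$ has $q_i\ge2$ states, and a distribution

$$P(X)=\frac1Z\prod_{\alpha\in U}\Psi_\alpha(X_\alpha)$$

with positive potentials. The outer clusters $\alpha\in U$ cover the variables, and none contains another. Each has at most $k$ variables and at most $M$ joint states. The treewidth of the model is that of the graph linking variables that share an outer cluster. Logarithms are in base 2.

Let $K$ be the collection of all nonempty subsets of outer clusters. The overcounting numbers of the cluster variation method (CVM) are the integers determined by

$$\sum_{\gamma\in K,\ \gamma\supseteq\beta}c_\gamma=1\qquad\text{for all }\beta\in K\qquad(1)$$

(An, 1988). They are the usual Moebius numbers on the outer clusters and their intersections, and zero elsewhere.

Let $\mathcal Q$ be the polytope of normalized and consistent pseudo-marginals $Q=\{Q_\gamma\}_{\gamma\in K}$, and let $S_\gamma$ be the entropy of $Q_\gamma$. For $b\in\mathbb R^K$ write $S_b=\sum_\gamma b_\gamma S_\gamma$. The Kikuchi free energy is

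$$F_{\rm Kik}(Q)=-\sum_{\alpha\in U}\sum_{X_\alpha}Q_\alpha(X_\alpha)\log\Psi_\alpha(X_\alpha)-S_c(Q).$$

Convexity always means convexity on $\mathcal Q$. It depends on the clusters and not on the potentials.

A collection $A\subseteq K$ is an *up-set* if it is closed under taking supersets within $K$. We write $b(A)=\sum_{\gamma\in A}b_\gamma$. Let $\delta_\gamma$ be the unit vectors of $\mathbb R^K$, with $\delta_\emptyset=0$. Let $D$ be the matrix with one column $\delta_\gamma-\delta_{\gamma\setminus i}$ for every pair $i\in\gamma\in K$.

We need the following tool. That (b) or (c) suffices for (a) is known (Heskes et al., 2003; Pakzad and Anantharam, 2005; Loh and Wibisono, 2014). Loh and Wibisono prove the converse for two-layer region graphs. We need it for any number of layers and include a short proof.

**Lemma 2.1** *For $b\in\mathbb R^K$ the following are equivalent:*

*(a) $S_b$ is concave on $\mathcal Q$;*

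*(b) $b(A)\ge0$ for every up-set $A$;*

*(c) $b=Df$ for some $f\ge0$.*

**Proof.** Assume (a) and fix an up-set $A$. Name two states of each variable 0 and 1. Let $P^0$ be uniform on the indicator vectors of the sets in $(K\setminus A)\cup\{\emptyset\}$. Let $P^1$ be the point mass on the all-ones state, and put $P^\epsilon=(1-\epsilon)P^0+\epsilon P^1$. The marginal $P^0_\gamma$ gives the all-ones state probability zero exactly when $\gamma\in A$. Hence

$$S_b(P^\epsilon)=S_b(P^0)+b(A)\,\epsilon\log(1/\epsilon)+O(\epsilon).$$

Concavity gives $S_b(P^\epsilon)\ge(1-\epsilon)S_b(P^0)$, so $b(A)\ge0$.

Assume (b). A vector $\phi$ with $\phi^TD\ge0$ is a nonnegative, nondecreasing function on $K$, and thus a nonnegative combination of indicators of up-sets. So $\phi^Tb\ge0$, and Farkas' lemma gives (c). Finally, (c) writes $S_b$ as a nonnegative combination of the conditional entropies $S_\gamma-S_{\gamma\setminus i}$, which are concave. ∎

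## 3 Convex Cluster Choices

### 3.1 Junction Cacti

The inequalities $c(A)\ge0$ can be tested, but they do not show what a convex model looks like. Positive numbers on intersections of intersections add resources, and could conceivably pay for a complicated network of loops. To see what they can pay for, we arrange the clusters in a graph.

Let $G$ be a simple graph with vertex set $U$, in which adjacent clusters overlap. The *label* of an edge $e=\alpha\alpha'$ is $\ell(e)=\alpha\cap\alpha'$. The *hub* $h(C)$ of a cycle $C$ is the intersection of all its clusters, which may be empty. We write $G_\gamma$ for the subgraph induced by the clusters containing $\gamma$. We call $G$ a *junction cactus* if

1. every edge lies on at most one cycle;
2. $G_\gamma$ is connected for every $\gamma\in K$;
3. every label on a cycle strictly contains the hub of that cycle.

An edge that lies on no cycle is a *bridge*. A junction cactus with only bridges is an ordinary junction tree or forest.

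**Theorem 3.1** *The Kikuchi free energy is convex if and only if the outer clusters have a junction cactus with the following property.*

4. *Separation: every connected subgraph that contains two distinct cycles $C$ and $C'$ has an edge whose label is contained in $h(C)$ or in $h(C')$.*

*In that case every junction cactus has this property.*

If the clusters are pairs, condition 3 makes all hubs empty. Separation then allows one cycle per component, which is the Bethe criterion.

Larger clusters allow more. The triples $\{o,i,i+1\}$ of a wheel with centre $o$ form a cycle with hub $\{o\}$. Any number of wheels, with their centres joined in a tree by pair clusters, give a convex free energy. Two wheels joined by a single pair of rim variables do not.

### 3.2 Building the Cactus

We will construct the cactus from large sets down to small ones. For an up-set $A\supseteq U$, call $G$ an *$A$-cactus* if all its labels lie in $A$, conditions 1 and 3 hold, and condition 2 holds for $\gamma\in A$.

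For an up-set $B\subseteq A$, put $G_B=\bigcup_{\beta\in B}G_\beta$. This graph consists of the outer clusters in $B$ and the edges with labels in $B$. Let $\kappa(B)$ be its number of components, and let $\omega(B)$ be the number of its cycles whose hub is not in $B$.

Two clusters lie in the same component of $G_B$ exactly when they are linked by a chain of clusters whose consecutive intersections lie in $B$. The vertex sets of these components are therefore the same for every $A$-cactus.

**Lemma 3.2** *In an $A$-cactus, $c(B)=\kappa(B)-\omega(B)$ for every up-set $B\subseteq A$.*

**Proof.** In any graph satisfying condition 1,

$$\#\text{vertices}-\#\text{edges}+\#\text{cycles}=\#\text{components}.\qquad(2)$$

For $\gamma\in A$ define

$$c'_\gamma=[\gamma\in U]-\#\{e:\ell(e)=\gamma\}+\#\{C:h(C)=\gamma\}.$$

For $\beta\in A$, equation (2) applied to $G_\beta$ gives $\sum_{\gamma\supseteq\beta}c'_\gamma=1$. The system (1) is triangular, so $c'=c$ on $A$. Every cycle with hub in $B$ lies in $G_B$. Summing $c'$ over $B$ and applying (2) to $G_B$ proves the claim. ∎

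The main step is that convexity never lets the construction get stuck.

**Lemma 3.3** *If $c(B)\ge0$ for every up-set $B$, then a junction cactus exists.*

**Proof.** The graph without edges is a $U$-cactus. Given an $A$-cactus $G$ with $A\ne K$, choose $\gamma$ maximal in $K\setminus A$. We construct an $(A\cup\{\gamma\})$-cactus.

Let $L\subseteq A$ consist of the strict supersets of $\gamma$. Since $\gamma$ is neither an outer cluster nor a label, $G_\gamma=G_L$. Call the components of this graph *pieces*. Clusters in different pieces intersect exactly in $\gamma$, because a larger intersection would lie in $L$ and connect them. Suppose there are $t$ pieces and $s$ cycles with hub equal to $\gamma$.

*Step 1: an inequality.* By (1) and Lemma 3.2, $c_\gamma=1-c(L)=1-t+s$. If $B$ is an up-set with $L\subseteq B\subseteq A$, then $B\cup\{\gamma\}$ is also an up-set. So $c(B)+c_\gamma\ge0$, which gives

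$$0\le\omega(B)-s\le\kappa(B)-t+1.\qquad(3)$$

The middle term counts the cycles of $G_B$ whose hub is not in $B\cup\{\gamma\}$.

*Step 2: at most one pair of pieces is already connected.* Let $B$ consist of those $\beta\in A$ for which $G_\beta$ lies in a component of $G$ that contains a piece. This is an up-set containing $L$, and $G_B$ is the union of these components. By (3) there are at least $t-1$ of them. The pieces thus lie in distinct components of $G$, except possibly for one pair. If there is no such pair, go to Step 5.

*Step 3: rerouting.* Among all $A$-cacti, and all paths in them between the two exceptional pieces, choose $G$ and a path $\pi$ with $\pi$ as short as possible. We claim that every edge of $\pi$ is a bridge.

Suppose not. Among the cycles that share an edge with $\pi$, let $C$ have the smallest hub. Then $h(C)\not\supseteq\gamma$. Otherwise $C$ would lie in one of the two pieces, whereas $\pi$ has only one vertex in each.

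Let $B$ be the smallest up-set containing $L$ and the labels on $\pi\cup C$. The graph $G_B$ is the union of the pieces and a connected graph containing $\pi\cup C$, so $\kappa(B)\le t-1$. By (3), $h(C)\in B\cup\{\gamma\}$. Since $h(C)\not\supseteq\gamma$, there is an edge $e$ of $\pi\cup C$ with

$$\ell(e)\subseteq h(C).$$

By condition 3, $e$ is not on $C$, so it is on $\pi$. If $e$ lay on a cycle $C'$, we would have $h(C')\subsetneq\ell(e)\subseteq h(C)$, contrary to the choice of $C$. Hence $e$ is a bridge.

Write $e=vw$, with $C$ on the side of $v$. The part of $\pi$ on that side ends in $v$ and uses an edge of $C$, so it visits a cluster $u\ne v$ of $C$. Replace the edge $vw$ by $uw$. The result is again an $A$-cactus:

- The new edge is a bridge, so the cycles are unchanged.
- Since $u\supseteq h(C)\supseteq\ell(e)$, the new label contains $\ell(e)$ and lies in $A$.
- For $\beta\in A$, the graph $G_\beta$ loses an edge only if $\beta\subseteq\ell(e)$. It then falls into two parts, one on each side of the bridge. These contain $u$ and $w$ respectively, and the new edge reconnects them.

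The new cactus has a shorter path between the two pieces. This contradiction proves the claim.

*Step 4: closing a cycle.* Join the endpoints of $\pi$ by a new edge, which has label $\gamma$. As $\pi$ consists of bridges, this creates exactly one cycle and preserves condition 1. Some cluster on $\pi$ does not contain $\gamma$, because the endpoints lie in different pieces. The new hub is therefore a proper subset of $\gamma$, and so is not in $A\cup\{\gamma\}$. All labels are in $A\cup\{\gamma\}$, so condition 3 holds.

*Step 5: adding bridges.* The components of $G_\gamma$ now lie in distinct components of $G$. Join them by a tree of new edges. These are bridges with label $\gamma$, and they make $G_\gamma$ connected. ∎

**Proof of Theorem 3.1.** By Lemmas 2.1 and 3.3, convexity implies that a junction cactus exists. It remains to show, for any junction cactus, that separation is equivalent to $c(B)\ge0$ for all up-sets $B$.

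Suppose separation holds. If a component of $G_B$ contains two cycles, one of their hubs contains a label from $B$ and so belongs to $B$. Each component therefore contributes at most one to $\omega(B)$, and Lemma 3.2 gives $c(B)\ge0$.

Conversely, suppose a connected subgraph violates separation. Let $B$ be the smallest up-set containing its labels. Then $\kappa(B)=1$ and $\omega(B)\ge2$, so $c(B)<0$. ∎

The construction takes time polynomial in $|K|$. In Step 3 it suffices to repeat the rerouting until a shortest path consists of bridges, since each repetition shortens the path.

### 3.3 Treewidth

A cactus can be opened into a tree at the price of one extra label per clique.

**Theorem 3.4** *If the Kikuchi free energy is convex, the model has a junction tree with at most $3|U|$ cliques, each contained in a single outer cluster or in the union of two overlapping ones. The treewidth is thus at most $2k-2$, and $Z$ and all cluster marginals can be computed exactly with $O(|U|M^2)$ arithmetic operations. The treewidth bound is attained for every $k\ge2$.*

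**Proof.** Take a junction cactus and keep its vertices and bridges. For each cycle $\alpha_1,\dots,\alpha_p$, put $\sigma=\alpha_p\cap\alpha_1$ and delete the edges of the cycle. Add a path of new cliques $\alpha_1\cup\sigma,\dots,\alpha_p\cup\sigma$, and link the $j$-th of them to $\alpha_j$. By condition 1 the result is a forest. A cactus has at most $3|U|/2$ edges, which bounds the number of cliques.

Fix a variable $i$. Each deleted edge of $G_{\{i\}}$ has been replaced by a path of cliques containing $i$; for the edge $\alpha_p\alpha_1$ this holds because $i\in\sigma$. Each new clique containing $i$ is linked through such cliques to an outer cluster containing $i$. Since $G_{\{i\}}$ is connected, so is the set of cliques containing $i$. This is the junction tree property. Every clique has at most $2k-1$ variables and at most $M^2$ states.

For sharpness, place $2k-1$ variables on a circle and take all windows of $k$ consecutive variables. Join consecutive windows, which gives one cycle with empty hub. The windows containing a given variable form an arc of $k$ vertices. Two such arcs meet in a single arc, so every $G_\gamma$ is an arc. By Theorem 3.1 the free energy is convex. Any two variables share a window, so the treewidth is $2k-2$. ∎

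## 4 Limits on Convex Bounds

### 4.1 Measuring the Slack

Following Heskes et al. (2003), a *convex bound* is a function $F_{\rm conv}(Q,Q')$ that is convex in $Q$, is at least $F_{\rm Kik}(Q)$, and equals it at $Q=Q'$. Here $Q'$ ranges over the strictly positive points of $\mathcal Q$. An outer-loop step moves from $Q'$ to a minimizer of the bound.

We call $d\in\mathbb R^K$ *admissible* if some convex bound satisfies

$$F_{\rm conv}(Q,Q')-F_{\rm Kik}(Q)\le\sum_\gamma d_\gamma\,{\rm KL}(Q_\gamma,Q'_\gamma)\qquad\text{for all }Q,Q'.\qquad(4)$$

The three bounds of Heskes et al. and the bound behind Yuille's CCCP satisfy (4) with equality. For them $d=\tilde c-c$, where $\tilde c$ are the overcounting numbers of the inner loop. The inequality admits bounds of other functional forms too, but it yields no further vectors $d$.

**Lemma 4.1** *A vector $d$ is admissible if and only if $S_d$ and $S_{c+d}$ are both concave. In that case equality in (4) defines a convex bound.*

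**Proof.** The right side of (4) is the height of $-S_d$ above its tangent plane at $Q'$. It is nonnegative for all $Q,Q'$ exactly when $S_d$ is concave. Adding it to $F_{\rm Kik}$ gives $-S_{c+d}$ plus an affine function of $Q$. This proves sufficiency and the last statement.

If $d$ is admissible, the right side of (4) is nonnegative, so $S_d$ is concave. The sum just described lies above the convex function $F_{\rm conv}(\cdot,Q')$ and touches it at $Q'$. Thus $-S_{c+d}$ has a supporting affine function at every relative interior point of $\mathcal Q$. By continuity it is convex. ∎

For admissible $d$, define the *lag* of variable $i$ and the *slack* of the bound by

$$r_i=\sum_{\gamma\ni i}d_\gamma\ge0,\qquad\Lambda=\sum_i r_i\log q_i.$$

These quantities measure both tightness and speed.

**Proposition 4.2** *Suppose a convex bound satisfies (4) with equality.*

1. *For uniform $Q'$, the maximum of $F_{\rm conv}(Q,Q')-F_{\rm Kik}(Q)$ over $Q$ is $\Lambda$.*
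2. *If the potentials and $Q'$ factorize over single variables, the next iterate is the product distribution with*
$$Q_i^+\propto P_i^{1/(1+r_i)}\,(Q'_i)^{r_i/(1+r_i)}.$$
*Each outer-loop step thus multiplies the error in the log-odds of variable $i$ by $r_i/(1+r_i)$.*

**Proof.** For uniform $Q'$ the difference is $\Lambda-S_d(Q)$. By Lemma 2.1(c) we have $S_d\ge0$, with equality at point masses.

For the second part, write $c+d=Dg$ with $g\ge0$. Since $\sum_{\gamma\ni i}(c_\gamma+d_\gamma)=1+r_i$, the bound equals a constant plus

$$\sum_\gamma(c_\gamma+d_\gamma){\rm KL}(Q_\gamma,Q_\gamma^+)=\sum_{\gamma,i}g_{\gamma i}\left[{\rm KL}(Q_\gamma,Q^+_\gamma)-{\rm KL}(Q_{\gamma\setminus i},Q^+_{\gamma\setminus i})\right].$$

Each bracket is nonnegative and vanishes exactly when $Q_\gamma=Q_{\gamma\setminus i}Q_i^+$. So $Q^+$ is a minimizer.

For every $\beta\in K$ we have $\sum_{\gamma\supseteq\beta}(c_\gamma+d_\gamma)\ge1$, so $g_{\gamma i}>0$ for some pair with $i\in\beta\subseteq\gamma$. Any minimizer therefore satisfies $Q_\beta=Q_{\beta\setminus i}Q_i^+$, and induction on $|\beta|$ gives $Q=Q^+$. ∎

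### 4.2 From a Bound to a Cutset

A bound may linearize small fractions of many entropy terms, and may offset concave terms against convex ones. It can nevertheless be rounded to a set of variables on which to condition, with no loss.

**Theorem 4.3** *Let $d$ be admissible with slack $\Lambda$. There is a set $W$ of variables with $\prod_{i\in W}q_i\le2^\Lambda$ such that the maximal nonempty sets $\alpha\setminus W$ give a convex Kikuchi free energy. Consequently:*

1. *deleting $W$ leaves treewidth at most $2k-2$;*
2. *the model has treewidth at most $\Lambda+2k-2$;*
3. *$Z$ and all cluster marginals can be computed exactly with $O(2^\Lambda|U|M^2)$ arithmetic operations, after preprocessing that is polynomial in $|K|$.*

**Proof.** By Lemmas 2.1 and 4.1, $d=Df$ and $c+d=Dg$ for some $f,g\ge0$. Here $r_i=\sum_\gamma f_{\gamma i}$. The smallest admissible slack is therefore the value of the linear program

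$$\text{minimize }\sum_{\gamma,i}f_{\gamma i}\log q_i\quad\text{subject to}\quad D(g-f)=c,\quad f,g\ge0.\qquad(5)$$

The matrix $D$ is the incidence matrix of a directed graph on $K\cup\{\emptyset\}$, with one row removed. So (5) is a minimum-cost flow problem with integer demands, and it has an integer optimum $f^*,g^*$ (Schrijver, 1986).

Let $W$ consist of the variables $i$ with $f^*_{\gamma i}>0$ for some $\gamma$. By integrality, $|W|\le\sum_{i\in W}\log q_i\le\Lambda$.

The reduced model has $K'=\{\beta\in K:\beta\cap W=\emptyset\}$. Its overcounting numbers are

$$c'_\beta=\sum_{\gamma:\ \gamma\setminus W=\beta}c_\gamma,$$

because these satisfy (1) on $K'$. Given an up-set $A'$ of $K'$, let $\phi$ be the indicator of the up-set $\{\gamma\in K:\gamma\setminus W\in A'\}$. Then $\phi^TD\ge0$, and its entry $(\gamma,i)$ vanishes whenever $i\in W$. Hence

$$c'(A')=\phi^Tc=\phi^TDg^*-\phi^TDf^*=\phi^TDg^*\ge0.$$

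By Lemma 2.1 the reduced free energy is convex, and Theorem 3.4 gives claim 1. Adding $W$ to every clique gives claim 2. Running the junction tree algorithm once for each state of $X_W$ gives claim 3. ∎

### 4.3 Choosing the Clusters

The first two conclusions of Theorem 4.3 involve the clusters only through their size. We can therefore optimize over them.

Consider a binary pairwise model on a graph $H$ with $n$ vertices, $m$ edges and maximum degree $\Delta$. Let $\Lambda_k(H)$ be the smallest admissible slack, over all choices of clusters of size at most $k$ that cover the vertices and edges of $H$. Let $\tau_j(H)$ be the smallest number of vertices whose deletion leaves treewidth at most $j$.

**Theorem 4.4** *For every graph $H$ and every $k\ge2$,*

$$\max\left\{\tau_{2k-2}(H),\ \frac m{k-1}-n\right\}\le\Lambda_k(H)\le\Delta\,\tau_{k-1}(H).$$

**Proof.** The first lower bound is Theorem 4.3.

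For the second, put $\phi(\gamma)=|\gamma|-\binom{|\gamma|}2/(k-1)$. All entries of $\phi^TD$ lie in $[0,1]$. Every feasible point of (5) thus satisfies $\sum f_{\gamma i}\ge-\phi^Tc$. By (1), $\phi^Tc=n-m'/(k-1)$, where $m'\ge m$ is the number of pairs in $K$.

For the upper bound, let $W$ attain $\tau_{k-1}(H)$. Start with the cliques of a junction tree of $H-W$ of width at most $k-1$, together with the single vertices of $W$. By Theorem 3.1 their overcounting numbers $c^0$ give a concave entropy.

Now add a pair cluster for each edge $ij$ that meets $W$, named so that $i\in W$. By (1) the overcounting numbers become

$$c=c^0+\sum_{ij}\left(\delta_{\{i,j\}}-\delta_{\{i\}}-\delta_{\{j\}}\right).$$

Take $d=\sum_{ij}\delta_{\{i\}}$. Then $S_d$ is concave, and $S_{c+d}$ is $S_{c^0}$ plus conditional entropies. So $d$ is admissible. Its slack is the number of added pairs, which is at most $\Delta|W|$. ∎

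On graphs of bounded degree, the best slack thus equals the size of the best cutset, up to a constant factor and a doubling of the width.

### 4.4 Related Work

Sufficient conditions for convexity were given by McEliece and Yildirim (2003), Heskes et al. (2003), Pakzad and Anantharam (2005) and Heskes (2006). Watanabe and Fukumizu (2009) and Watanabe (2010) proved that the Bethe free energy of a connected model is convex only if it has at most one cycle. Loh and Wibisono (2014) described the convex reweightings of the pairwise Bethe free energy in terms of single-cycle forests. These structural results concern two layers of regions. Theorem 3.1 covers every choice of clusters in the CVM, and we know of no earlier bound on the treewidth of convex Kikuchi approximations.

Graphs on the clusters with a connectivity condition appear as junction graphs (Aji and McEliece, 2001) and join graphs (Dechter et al., 2002). In hypergraph drawing they are called supports, and Brandes et al. (2010) study supports that are cacti. What is new here is that convexity forces a cactus, and that separation identifies the convex ones.

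Cutset conditioning is due to Pearl (1988), and cutsets that leave bounded treewidth are studied by Bidyuk and Dechter (2004). The UPS algorithm (Teh and Welling, 2002) obtains convex subproblems by clamping marginals until only trees remain, and the upper bound in Theorem 4.4 is in the same spirit. Theorem 4.3 goes in the opposite direction, from a convex subproblem to a cutset. Heskes et al. (2003) and Meshi et al. (2009) optimize convex substitutes for a free energy whose regions are given.

## 5 Examples

We apply Theorem 4.4 to three families of binary models. Grids and fully connected models are also among the test cases of Heskes et al. (2003).

- **Grids.** For the $N\times N$ grid with $N\ge4k$,
$$\frac{N^2}{32k}\le\Lambda_k\le\frac{4N^2}k.$$
The grid contains at least $(N/8k)^2$ disjoint subgrids of side $4k$. Each has treewidth $4k$, so each must lose more than $2k$ vertices to reach treewidth $2k-2$. Conversely, deleting every $k$-th row leaves treewidth at most $k-1$. The slack per site thus falls in proportion to $1/k$, while the cluster tables grow as $2^k$.

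- **Expanders.** Suppose $H$ has treewidth at least $\epsilon n$, as bounded-degree expanders do. Then $\Lambda_k\ge\epsilon n/2$ for all $k\le\epsilon n/4$. Pair clusters already achieve slack at most $\Delta n$. Clusters of sublinear size therefore gain at most a constant factor.

- **Fully connected models.** Here the average lag is at least $(n-1)/(2k-2)-1$. Take any clusters that cover all pairs, any bound with equality in (4), and a factorized starting point. Even at zero coupling, Proposition 4.2 shows that some variable retains a fraction at least $1-(2k-2)/(n-1)$ of its log-odds error in each outer-loop step. The order $n/k$ of the lag is attained: split the variables into blocks of at most $\lfloor k/2\rfloor$, using as few blocks as possible, take pairs of blocks as clusters, and linearize all block entropies.

## 6 Discussion

In the cluster variation method, a convex free energy certifies that exact inference takes time quadratic in the largest cluster table and linear in the number of clusters. Each bit of slack in a convex bound at most doubles this cost. On models of large treewidth, non-convexity therefore cannot be avoided by a better choice of small clusters.

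The results rely on all intersections being counted as in (1). Reweighted approximations are convex on every graph (Wainwright et al., 2005). Even Moebius numbers escape the theorem if intersections are left out.

To see this, take any cubic graph, with a variable on each edge and three private variables at each vertex $u$. Let $Y_u$ be the three edge variables at $u$. As outer clusters, take $Y_u$ with any two private variables of $u$. As inner regions, take $Y_u$ with any one of them, and the single edge variables. The Moebius numbers of these three kinds of region are $1$, $-1$ and $1$. Each negative region can be paired with its own outer cluster, so the free energy is convex, although $k=5$ and the treewidth is unbounded. The only missing intersections are the sets $Y_u$.

Two questions remain open. For bounds that satisfy (4) only as an inequality, we have bounded the coefficients $d$ from below, and not the vertical distance to the free energy. We do not know whether that distance also controls a cutset. Our bounds must also hold on all of $\mathcal Q$. A bound that need only hold where given potentials can lead the iterates may be much tighter, and its limits would have to involve the strength of the interactions.
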